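# Sharp Sample Sizes for Multi-way Compressed Sensing of Sparse Low-rank Tensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rank-$F$ tensor with sparse loadings is compressed to size $L\times M\times N$ by one random matrix per mode. Existing guarantees for this model require the compressed tensor to have a unique decomposition, which takes at least about $(3F)^{3/2}$ samples. We show that this uniqueness is not needed. Suppose that the original loadings satisfy Kruskal's condition with slack proportional to $F$, and that $L,M,N$ are large compared with the sparsity. For arbitrary supports, the loadings are then identifiable up to $F=(1-o(1))\min(LM,MN,LN)$, and this is sharp. For supports of full size that do not concentrate on any row, it suffices to take one more sample than there are free parameters. We also prove a version of the latter result for tensors of any order, without rank assumptions.**

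Keywords: Compressed sensing, CANDECOMP / PARAFAC, identifiability, Kronecker product, sparse loadings

## I. Introduction

Compressing a tensor one mode at a time preserves its multilinear structure. Sidiropoulos and Kyrillidis [1] used this fact to identify loadings $A,B,C$, with at most $n_a,n_b,n_c$ nonzeros per column, from a random $L\times M\times N$ compression. In terms of the rank $F$ and the Kruskal-ranks $k_A,k_B,k_C$, their main theorem asks for $L\ge 2n_a$, $M\ge 2n_b$, $N\ge 2n_c$, and

$$\min(L,k_A)+\min(M,k_B)+\min(N,k_C)\ge 2F+2 .$$

The proof applies Kruskal's theorem [2] to the compressed tensor and then decompresses each column.

For full-rank loadings and Gaussian compression, the compressed loadings are generic [1, Lemma 3]. Kruskal's theorem can then be replaced by generic uniqueness results [3]–[5]. For example, $F\le LMN/(L+M+N-2)-N$ suffices when $3\le L\le M\le N\le F$; see [4] and [5, Proposition 1.3]. This approach has a ceiling. By a parameter count, the compressed decomposition can be generically unique only if

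$$F(L+M+N-2)\le LMN. \tag{1}$$

Whatever the shape, (1) forces $LMN\ge(1-o(1))(3F)^{3/2}$.

In this paper we pass the ceiling (1) by using sparsity and low rank jointly. As in [1], the loadings are deterministic and their supports are unknown. The table shows the side length that suffices for $L=M=N$, full-rank loadings, fixed sparsity levels, and $F\to\infty$.

| Result | Side length $L$ | Supports |
|---|---|---|
| [1, Theorem 1] | $(2F+2)/3$ | arbitrary |
| [1] combined with [4] | $\sqrt{3F}+O(1)$ | arbitrary |
| Theorem 1(a) | $\sqrt F+O(1)$ | arbitrary |
| Theorem 1(b) | least $L$ with $L^3>F(n_a+n_b+n_c-2)$ | exactly $n_a,n_b,n_c$ nonzeros per column, $o(F^{2/3})$ per row |

Theorem 2 gives lower bounds matching the last two lines.

To our knowledge, these are the first guarantees beyond (1) for this model. The later schemes in [6], [7] also rely on uniqueness in the compressed domain. Sample sizes at or near the parameter count are known for unstructured measurement matrices [8]–[10], but those results do not cover Kronecker products. Kronecker measurements are studied for sparse tensors in [11], and for matrices with well-spread nonzeros in [12]. The bounds there depend on the number of nonzero entries of the array, which in our model can be $Fn_an_bn_c$. The observation that spread-out supports help Kronecker sketches comes from [12].

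Our proof borrows two further ideas. The differentiation in Lemma 2(ii) is the one used to bound slice rank in [13], [14]. Lemma 3 adapts the proof of Kruskal's theorem given by Lovitz and Petrov [15].

**Notation:** The symbols $\circ$, $\otimes$, $\odot$ denote the outer, Kronecker, and Khatri-Rao products. The $f$-th column of $A$ is $a_f$, and $e_f$ is a standard unit vector. Tensors are viewed as multilinear forms. Thus $T(\cdot,\cdot,w)$ is a matrix, $T(\cdot,v,w)$ is a vector, and $T(U,V,W)$ is the array of values of $T$ on triples of columns of $U,V,W$. A slab is obtained by fixing one index. Orthogonality refers to the bilinear form $p^Tq$, also over $\mathbb C$.

## II. Tensor decomposition and algebraic preliminaries

**PARAFAC:** Loadings $A$ ($I\times F$), $B$ ($J\times F$), $C$ ($K\times F$) define the tensor $X=\sum_f a_f\circ b_f\circ c_f$, with vectorization $x=(A\odot B\odot C)\mathbf 1$. The Kruskal-rank $k_A$ is the largest $k$ for which every set of $k$ columns of $A$ is independent. We use two known results, both valid over $\mathbb C$.

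Kruskal's theorem [2], [15, Theorem 1] states that if $k_A+k_B+k_C\ge2F+2$, then every decomposition of $X$ into at most $F$ rank-one terms consists of the same terms.

The second result follows from the splitting theorem [15, Corollary 10]. Suppose that $s$ nonzero rank-one three-way tensors sum to zero, and that no nonempty proper subfamily does. Such a family cannot split into two parts with independent spans. Hence, if its factors in the three modes span spaces of dimensions $d_1,d_2,d_3$, then

$$s-2\ge(d_1-1)+(d_2-1)+(d_3-1). \tag{2}$$

**Transcendence degree:** Fix a countable subfield $\mathbb K\subset\mathbb C$. For finite arrays $p,q$ of complex numbers, let $h(p\mid q)$ be the transcendence degree of $\mathbb K(p,q)$ over $\mathbb K(q)$. It counts the degrees of freedom left in $p$ once $q$ is known. Define the *deficiency*

$$\operatorname{df}(p\mid q)=(\text{number of entries of }p)-h(p\mid q).$$

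We omit $q$ when it is empty. The following facts are standard [16, Ch. VIII], [17, Ch. I].

(T1) The chain rule $h(p,r\mid q)=h(r\mid q)+h(p\mid q,r)$ holds, and likewise for $\operatorname{df}$. The number $h(p\mid q)$ is at most the number of nonzero entries of $p$. It cannot increase if $q$ is enlarged, or if $p$ is replaced by rational functions of $(p,q)$ over $\mathbb K$. Consequently,

$$\operatorname{df}(p\mid q)\le\operatorname{df}(p\mid q,r)\le\operatorname{df}(p\mid q)+h(r).$$

(T2) A derivation is an additive map $\partial:\mathbb C\to\mathbb C$ obeying the product rule; it acts on arrays entrywise. As $\partial$ ranges over the derivations vanishing on $\mathbb K(q)$, the arrays $\partial p$ form a complex vector space $\mathcal D(p\mid q)$ of dimension $h(p\mid q)$.

(T3) If a polynomial map with coefficients in $\mathbb K(q)$ vanishes at $p$, then its Jacobian at $p$ annihilates $\mathcal D(p\mid q)$. The Jacobian therefore has rank at most $\operatorname{df}(p\mid q)$.

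(T4) The dimension of a complex algebraic set defined over $\mathbb K(q)$ is the maximum of $h(p\mid q)$ over its points $p$.

There are only countably many polynomials over $\mathbb K$. Hence real random variables with a joint density are almost surely algebraically independent over $\mathbb K$, i.e., they have deficiency zero.

## III. Results

We observe

$$y=(U^T\otimes V^T\otimes W^T)\,x,$$

where $U$ is $I\times L$, $V$ is $J\times M$, and $W$ is $K\times N$. A *competitor* is a real or complex triple $(\bar A,\bar B,\bar C)$ with $F$ columns and at most $n_a,n_b,n_c$ nonzeros per column that produces the same $y$. No other restriction is placed on it. The loadings are *identifiable* if every competitor equals $(A,B,C)$ up to a common column permutation and scalings that preserve each rank-one term.

Put

$$n=n_a+n_b+n_c,\qquad \mu=\min(L,M,N),\qquad \eta=\frac{k_A+k_B+k_C-3}{F}-2,\qquad \epsilon=\frac{n}{\eta^2\mu}.$$

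The model has $F(n-2)$ free parameters. The number $\eta<1$ measures the slack in Kruskal's condition *before* compression. It equals $1-3/F$ for loadings of full column rank.

Let $m_a$ be the largest number of nonzeros in a row of $A$, and let $z_a$ be the number of columns of $A$ with fewer than $n_a$ nonzeros. Put $\omega_a=\min(F,\,2n_am_a+z_a)$, define $\omega_b,\omega_c$ in the same way, and set

$$\beta=\max\left(\frac{\omega_a}{MN},\frac{\omega_b}{LN},\frac{\omega_c}{LM}\right).$$

**Theorem 1:** Let $A,B,C$ be fixed real matrices with $F$ columns, at most $n_a,n_b,n_c$ nonzeros per column, and $\eta>0$. Let $(U,V,W)$ have a joint density. If

$$LMN>F(n-2)\qquad\text{and}\qquad\frac{F(n-3)}{LMN}+\beta+230\,\epsilon\le1, \tag{3}$$

then $A,B,C$ are almost surely identifiable from $y$. In particular, each of the following conditions is sufficient:

(a) $F\le(1-231\,\epsilon)\min(LM,MN,LN)$;

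(b) $LMN>F(n-2)$ and $\beta+230\,\epsilon\le1/(n-2)$.

The proof considers the difference $T$ between $X$ and a competing tensor. We show that a nonzero $T$ with $H$ degrees of freedom forces the two sets of loadings to agree so closely that $T$ has fewer than $H$ degrees of freedom. This takes four lemmas. The first is stated for any number of modes, for later use.

**Lemma 1:** Let $T$ be a complex $\delta$-way tensor, $\delta\ge3$. Let $U_d$ be complex matrices with $L_d$ columns such that $T(U_1,\dots,U_\delta)=0$. Suppose that $\operatorname{df}(U_1,\dots,U_\delta\mid T)\le H$, where $0<H<\prod_dL_d$. Put

$$\mu=\min_dL_d,\qquad\sigma=H/\mu,\qquad\gamma=H\Big/\prod_dL_d.$$

Then there are matrices $U_d'=U_dG_d$, with $G_d$ rational and of full column rank $L_d'\ge L_d/2$, that have the following properties.

(i) $\operatorname{df}(U_1',\dots,U_\delta'\mid T)\le\gamma\prod_dL_d'$.

(ii) Each column has deficiency at most $2\sigma$, given $T$ and all other columns of $U_1',\dots,U_\delta'$. This remains true if the $U_d'$ are multiplied on the right by invertible rational matrices.

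(iii) The vectors $T(\cdot,U_2'e_{j_2},\dots,U_\delta'e_{j_\delta})$ span a space of dimension at most $\sigma$. They satisfy a linear relation whose coefficient array $\Lambda$ has an entry equal to $1$ and has $h(\Lambda)\le\sigma$. The same holds with any other mode left free.

*Proof:* Whenever invertible rational column operations expose a column that violates the bound in (ii), perform these operations and delete that column. The operations preserve the total deficiency given $T$. By the chain rule, each deletion lowers it by more than $2\sigma$. After $j$ deletions it is at most $H(1-2j/\mu)$, so the process stops with $j\le\mu/2$. At that point (ii) holds and $L_d'\ge L_d/2$. Since $\prod_dL_d'\ge(1-j/\mu)\prod_dL_d$, (i) holds too.

Let $\rho$ be the dimension of the span in (iii). The equations $T(U_1',\dots,U_\delta')=0$ are linear in $U_1'$, with rank $L_1'\rho$. By (T3) and (i),

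$$\rho\le\gamma\prod_{d\ge2}L_d'\le H/L_1\le\sigma.$$

As $\gamma<1$, there are more than $\rho$ vectors. Choose a basis among them and express one further vector in that basis. The resulting relation has one coefficient equal to $1$ and at most $\rho$ other nonzero coefficients. ■

We now fix the setting of the next three lemmas. Assume (3), and let $\mathbb K$ be generated by the entries of $A,B,C$. Work on the probability-one event $\operatorname{df}(U,V,W)=0$. Take any competitor, let $\bar X$ be its tensor, and put

$$T=X-\bar X,\qquad H=h(T).$$

Each competing rank-one term has transcendence degree at most $n-2$, because one entry in each of two factors can be normalized to $1$. Hence $H\le F(n-2)<LMN$. Also $T(U,V,W)=0$, and $\operatorname{df}(U,V,W\mid T)\le H$ by (T1).

*Suppose that $T\ne0$.* Then $U,V,W$ satisfy a nontrivial equation over $\mathbb K(T)$, so $H>0$. Lemma 1 supplies matrices $U',V',W'$ with $L',M',N'$ columns, denoted $u_i,v_j,w_k$. Their entries are still algebraically independent over $\mathbb K$. We keep the notation $\sigma,\gamma$, and note that $n\sigma/\eta^2=\epsilon H$.

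Let $\mathcal L$ be the space of complex $M'\times N'$ matrices $\Lambda$ such that

$$\sum_{j,k}\Lambda(j,k)\,T(\cdot,v_j,w_k)=0. \tag{4}$$

**Lemma 2:** (i) If $w=W'\Lambda^T\xi$ with $\Lambda\in\mathcal L$ and $\xi\in\mathbb Q^{M'}$, then $T(\cdot,\cdot,w)$ has rank at most $3\sigma$. The same holds with the modes permuted.

(ii) There are subspaces $\mathcal P,\mathcal Q,\mathcal R$, each of dimension at most $3\sigma$, such that $T$ has zero image in $(\mathbb C^I/\mathcal P)\otimes(\mathbb C^J/\mathcal Q)\otimes(\mathbb C^K/\mathcal R)$.

*Proof:* (i) We may assume $\xi\ne0$. Replace $(V',\Lambda)$ by $(V'G,G^{-1}\Lambda)$, where $G$ is rational and $G^{-1}$ has first row $\xi^T$. This reduces the claim to $\xi=e_1$.

Let $\partial$ vanish on $\mathbb K$, on $T$, and on all columns except $v_1$. Applying it to (4) gives

$$T(\cdot,\partial v_1,w)=-\sum_{j,k}\partial\Lambda(j,k)\,T(\cdot,v_j,w_k).$$

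By (T2) and Lemma 1(ii), the vectors $\partial v_1$ fill a subspace of codimension at most $2\sigma$. By Lemma 1(iii), the right side lies in a fixed space of dimension at most $\sigma$. The rank bound follows.

(ii) Take $\Lambda$ from Lemma 1(iii), with $\Lambda(j,k)=1$, and put $w=W'\Lambda^Te_j$. Given $\Lambda$ and the columns other than $w_k$, the vectors $w$ and $w_k$ determine each other. Thus (T1) yields

$$\operatorname{df}(w\mid T)\le2\sigma+h(\Lambda)\le3\sigma.$$

Let $\mathcal P$ and $\mathcal Q$ be the column and row spaces of $T(\cdot,\cdot,w)$, and let $\mathcal R=\mathcal D(w\mid T)^\perp$. All three have dimension at most $3\sigma$.

For $p\in\mathcal P^\perp$ and $q\in\mathcal Q^\perp$ we have $T(p,\cdot,w)=0$ and $T(\cdot,q,w)=0$. Applying a derivation that vanishes on $\mathbb K(T)$ to $T(p,q,w)=0$ therefore leaves $T(p,q,\partial w)=0$. So $T$ vanishes on $\mathcal P^\perp\times\mathcal Q^\perp\times\mathcal R^\perp$, which is the assertion. ■

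**Lemma 3:** The competitor can be permuted and rescaled, without changing its rank-one terms, so that the following holds. There is a set $\mathcal F\subseteq\{1,\dots,F\}$, omitting $F_0\le90\sigma/\eta$ indices, such that for every $f\in\mathcal F$,

$$\bar a_f-a_f\in\mathcal P,\quad\bar b_f-b_f\in\mathcal Q,\quad\bar c_f-c_f\in\mathcal R,\qquad a_f\notin\mathcal P,\quad b_f\notin\mathcal Q,\quad c_f\notin\mathcal R.$$

*Proof:* Let $g=\dim\mathcal P+\dim\mathcal Q+\dim\mathcal R\le9\sigma$. If $g\ge\eta F$, the empty set will do, so assume $g<\eta F$. Each Kruskal-rank is at least $\eta F+3$. Hence at most $\dim\mathcal P$ columns of $A$ lie in $\mathcal P$, and similarly for $B$ and $C$. The number $z$ of true terms that vanish in the quotient is thus at most $g$. Put $F'=F-z>0$.

The nonzero images of the true terms and of the negated competing terms sum to zero. Partition them into minimal zero-sum blocks. Let $t$ blocks contain true terms, in numbers $s_1\ge\dots\ge s_t\ge1$, and put

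$$e=\sum_i(s_i-1)=F'-t.$$

Let $d_i\ge1$ be the dimension spanned modulo $\mathcal P$ by the true vectors $a_f$ of block $i$. We claim that

$$\sum_i(d_i-1)\ge\frac{k_A-1}{F}\,e-\dim\mathcal P. \tag{5}$$

List these $F'$ vectors block by block. The first $k=\min(k_A,F')$ of them are independent. If they meet $j+1$ blocks, then the left side of (5) is at least $k-1-j-\dim\mathcal P$. When $k=F'$, we have $k-1-j=e$, and (5) follows. Otherwise $k=k_A$, and the ordering gives $k-1\ge s_1+\dots+s_j\ge jF'/t$. Then $k-1-j\ge(k_A-1)e/F'$, and (5) follows again.

The $t$ blocks contain at most $F'+F$ terms. Sum (2) over these blocks and use (5) in each mode:

$$2e+z=F'+F-2t\ge(2+\eta)e-g.$$

Hence $e\le2g/\eta$.

Let $t_1$ count the blocks with exactly one true term. Then $t_1\ge t-e=F-z-2e$. Each such block contains a competing term, and at most $F-t_1$ of them contain more than one. So at least

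$$2t_1-F\ge F-2z-4e\ge F-10g/\eta$$

blocks consist of one true and one competing term. In such a block the two rank-one images are equal and nonzero, so their factors agree after rescaling. ■

Let $\mathcal N_c\subseteq\mathbb C^{N'}$ be the span of all rows of all matrices in $\mathcal L$, and write $\dim\mathcal N_c=(1-\alpha_c)N'$. Define $\mathcal N_a\subseteq\mathbb C^{L'}$, $\mathcal N_b\subseteq\mathbb C^{M'}$, and $\alpha_a,\alpha_b$ by permuting the modes cyclically.

**Lemma 4:** (i) $(1-\alpha_a)(1-\alpha_b)(1-\alpha_c)\ge1-\gamma$.

(ii) For all but at most $99\sigma/\eta^2$ indices $f\in\mathcal F$, the vector $r_f=\bar c_f-c_f$ is orthogonal to $W'\mathcal N_c$. The corresponding statements hold in the other two modes.

*Proof:* (i) By (T3) and Lemma 1(i), the Jacobian of $(U',V',W')\mapsto T(U',V',W')$ has a left null space of dimension at least $(1-\gamma)L'M'N'$. Let $\Gamma$ be an $L'\times M'\times N'$ array in that space. The partial derivatives with respect to $u_i$ show that $\Gamma(i,:,:)\in\mathcal L$. So every third-mode fiber of $\Gamma$ lies in $\mathcal N_c$. The same argument in the other modes gives $\Gamma\in\mathcal N_a\otimes\mathcal N_b\otimes\mathcal N_c$. Comparing dimensions proves (i).

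(ii) For each exceptional $f$, the linear map $\Lambda\mapsto\Lambda W'^Tr_f$ is nonzero on $\mathcal L$. Over an infinite field, a vector space is not a finite union of proper subspaces. We can therefore choose first $\Lambda\in\mathcal L$, and then a rational $\xi$, so that $w=W'\Lambda^T\xi$ satisfies $r_f^Tw\ne0$ for all exceptional $f$.

Put $\theta_f=-r_f^Tw$ for $f\in\mathcal F$, and $\theta_f=c_f^Tw$ otherwise. Then

$$A\operatorname{diag}(\theta)B^T=T(\cdot,\cdot,w)+\sum_{f\in\mathcal F}(\bar c_f^Tw)\left[(\bar a_f-a_f)\bar b_f^T+a_f(\bar b_f-b_f)^T\right]+\sum_{f\notin\mathcal F}(\bar c_f^Tw)\,\bar a_f\bar b_f^T.$$

The three matrices on the right have ranks at most $3\sigma$, $\dim\mathcal P+\dim\mathcal Q$, and $F_0$. The total is at most $99\sigma/\eta$.

If $\theta$ has $s$ nonzero entries, Sylvester's inequality bounds the rank of the left side below by

$$\min(k_A,s)+\min(k_B,s)-s\ge\frac{k_A+k_B-F}{F}\,s\ge\eta s.$$

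Thus $s\le99\sigma/\eta^2$, and every exceptional index is counted in $s$. ■

These lemmas give two upper bounds on $H$, from which the theorem follows.

*Proof of Theorem 1:* We continue to suppose that $T\ne0$.

*First bound.* Let the columns of $R_0$ be a basis of $\operatorname{span}\{r_f:f\in\mathcal F\}$, chosen among these vectors. There are at most $3\sigma$ of them. Since $c_f$ has entries in $\mathbb K$, we have $h(r_f)\le n_c$, and so $h(R_0)\le3\sigma n_c$.

For $f\in\mathcal F$, write $\bar c_f=c_f+R_0\zeta_f$. A derivation vanishing on $\mathbb K(R_0)$ sends $\bar c_f$ to $R_0\,\partial\zeta_f$. This vector lies in $\mathcal R$ and is supported within the support of $\bar c_f$. As $\bar c_f\notin\mathcal R$, such vectors form a space of dimension at most $n_c-1$. Hence $h(\bar c_f\mid R_0)\le n_c-1$ by (T2).

Adding the three modes and the $F_0$ remaining terms, and using $n\ge3$, we get

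$$H\le F_0(n-2)+3\sigma n+(F-F_0)(n-3)=F(n-3)+F_0+3\sigma n\le F(n-3)+33\,\epsilon H.$$

Divide by $LMN$. Since $\gamma<1$, condition (3) gives

$$\gamma+\beta+197\,\epsilon\le1. \tag{6}$$

*Second bound.* Let $\mathcal F_c\subseteq\mathcal F$ consist of the indices that are not exceptional in Lemma 4(ii). Let the $t_c\le3\sigma$ columns of $R$ be a basis of $\operatorname{span}\{r_f:f\in\mathcal F_c\}$, chosen among these vectors. Then $h(R)\le t_cn_c$. We claim that

$$h\big((\bar c_f)_{f\in\mathcal F_c}\mid R\big)\le\omega_ct_c. \tag{7}$$

Choose a set $\Pi$ of $t_c$ rows on which $R$ is invertible. For $f\in\mathcal F_c$, the vector $\bar c_f$ is a rational function over $\mathbb K$ of $R$ and of its own entries in $\Pi$. It therefore suffices to count the nonzero entries of these vectors in $\Pi$. There are at most $Ft_c$ of them.

For a second count, let $\Omega\supseteq\Pi$ be the set of nonzero rows of $R$, so that $|\Omega|\le2n_ct_c$. The vectors $\bar c_f$ and $c_f$ agree outside $\Omega$. If $c_f$ has exactly $n_c$ nonzeros, then $\bar c_f$ has no more nonzeros in $\Omega$ than $c_f$ has. Such indices contribute at most $m_c|\Omega|$ in total. The other indices contribute at most $z_ct_c$. This proves (7).

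Define $t_a,t_b$ in the same way. Accounting for the terms outside $\mathcal F$, the exceptional vectors, the bases, and (7), we obtain

$$H\le F_0n+\frac{99\sigma n}{\eta^2}+3\sigma n+\omega_at_a+\omega_bt_b+\omega_ct_c\le192\,\epsilon H+\omega_at_a+\omega_bt_b+\omega_ct_c. \tag{8}$$

*Estimating $t_c$.* Put $N_0=\dim\mathcal N_c$, and let $\Xi$ be an $N'\times N_0$ basis matrix of $\mathcal N_c$ that contains an identity submatrix of order $N_0$. Then $h(\Xi)\le N_0\alpha_cN'$. The identity $R^TW'\Xi=0$ consists of $t_cN_0$ independent linear equations in $W'$. Since $\operatorname{df}(W')=0$, (T3) and (T1) give

$$t_cN_0\le\operatorname{df}(W'\mid R,\Xi)\le t_cn_c+N_0\alpha_cN'.$$

By Lemma 4(i), $N_0\ge(1-\gamma)\mu/2$. Hence $n_c/N_0\le2\epsilon/(1-\gamma)$, which is less than $1$ by (6). It follows that

$$t_c\le\alpha_cN\,\frac{1-\gamma}{1-\gamma-2\epsilon},$$

and likewise in the other modes.

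*Conclusion.* Lemma 4(i) also gives

$$1+\alpha_a+\alpha_b+\alpha_c\le\frac1{(1-\alpha_a)(1-\alpha_b)(1-\alpha_c)}\le\frac1{1-\gamma},$$

so $(1-\gamma)(\alpha_a+\alpha_b+\alpha_c)\le\gamma$. By the definition of $\beta$ and then (6),

$$\omega_at_a+\omega_bt_b+\omega_ct_c\le\frac{\beta\gamma\,LMN}{1-\gamma-2\epsilon}=\frac{\beta H}{1-\gamma-2\epsilon}\le(1-195\,\epsilon)H.$$

Now (8) gives $H\le(1-3\epsilon)H$, which contradicts $H>0$. Hence $\bar X=X$ for every competitor. Since $\eta>0$, Kruskal's theorem applied to $X$ yields identifiability.

Finally, (a) implies $\beta\le1-231\epsilon$ and $Fn\le\epsilon\mu\min(LM,MN,LN)\le\epsilon LMN$, with $\epsilon<1$. Condition (b) implies $F(n-3)/(LMN)\le1-1/(n-2)$. In both cases (3) holds. ■

*Remark 1:* Let $L=M=N$ and $\omega=\max(\omega_a,\omega_b,\omega_c)$. Each of the inequalities

$$L\ge\sqrt F+\frac{231\,n}{\eta^2},\qquad\qquad L\ge\big(F(n-2)\big)^{1/3}+\sqrt\omega+\frac{230\,n}{\eta^2}$$

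is sufficient. The first implies (a). The second implies (3): divide by $L$, and note that cubing or squaring a number in $[0,1]$ does not increase it. The sparsity may thus grow with $F$. If $\eta$ is bounded away from zero and $n=o(\sqrt F)$, then $(1+o(1))F^{3/2}$ samples suffice for all supports. If also $\omega=o((Fn)^{2/3})$, then $(1+o(1))F(n-2)$ samples suffice.

*Remark 2:* Take $L=M=N=2000$ and full-rank loadings with exactly two nonzeros per column and at most $1000$ per row. The ceiling (1) is below $1.34\times10^6$, whereas (3) holds at $F=8\times10^8$.

Both special cases of Theorem 1 have matching converses.

**Theorem 2:** The following statements hold for every choice of real $U,V,W$.

(i) Let $n_a\ge2$, $I>F$, and $a_f=e_f+e_{F+1}$, and let $B\odot C$ have full column rank. If $F>M\min(N,\operatorname{rank}C)$, then the loadings are not identifiable.

(ii) Fix supports with exactly $n_a,n_b,n_c$ entries per column. If $LMN<F(n-2)$, then for almost every choice of the nonzero entries the loadings are not identifiable.

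*Proof:* (i) The vectors $V^Tb_f\otimes W^Tc_f$ lie in a space of dimension less than $F$. They therefore satisfy a relation with a real coefficient vector $\theta\ne0$. Replacing each $a_f$ by $a_f+\theta_fe_{F+1}$ preserves $y$ and the sparsity bound. It changes $x$ by $e_{F+1}\otimes(B\odot C)\theta\ne0$.

(ii) Normalize one entry of every $a_f$ and $b_f$ to $1$. Then $y$ is a polynomial function of the remaining $F(n-2)$ entries. Outside a null set its Jacobian has locally constant rank, which is at most $LMN$. By the constant rank theorem, the fibers there have positive dimension. Only finitely many points of a fiber are related to a given one by permutation and scaling. ■

Taking $B$ and $C$ of full column rank in (i) shows that $F\le MN$ is necessary for a guarantee covering all supports. By symmetry, the leading term in Theorem 1(a) is optimal when $n_a,n_b,n_c\ge2$. Part (ii) shows that Theorem 1(b) is within one sample of the optimum.

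Part (i) also explains the need for slack. If $k_A=k_B=F$ and $k_C=\operatorname{rank}C=2$, then Kruskal's condition holds with equality, yet the example requires $M\ge F/2$.

If the decoder also knows a bound on the number of nonzeros per row, then the tensor itself can be recovered without rank assumptions, and for any number of modes.

**Theorem 3:** Let $\delta\ge3$. Let $\mathcal M$ be the set of vectors $(A_1\odot\dots\odot A_\delta)\mathbf 1$, where $A_d$ is $I_d\times F$ with at most $n_d$ nonzeros per column and at most $m$ per row. Put

$$D=F\Big(\sum_dn_d-\delta+1\Big),\qquad\Delta=2m\max_d\prod_{d'\ne d}n_{d'}.$$

Let the matrices $U_d$ ($I_d\times L_d$) have a joint density, let $S=U_1^T\otimes\dots\otimes U_\delta^T$, and suppose that $\mu=\min_dL_d\ge3\delta^3\Delta^2$.

If $\prod_dL_d>D$, then each fixed $x\in\mathcal M$ is almost surely the only element of $\mathcal M$ with image $Sx$. If $\prod_dL_d>2D$, then $S$ is almost surely injective on $\mathcal M$.

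*Proof:* Let $\mathbb K$ be generated by the entries of $x$ in the first case, and let $\mathbb K=\mathbb Q$ in the second. Almost surely $\operatorname{df}(U_1,\dots,U_\delta)=0$. Suppose that the conclusion fails on this event. Let $T\ne0$ be the difference of the two tensors involved, and put $H=h(T)$. Then $H\le D$ or $H\le2D$, respectively. As before, $0<\operatorname{df}(U_1,\dots,U_\delta\mid T)\le H$. The tensor $T$ has at least $H$ nonzeros, with at most $\Delta$ in any slab.

Call two nonzero positions adjacent if they share an index in some mode. At most $(\delta\Delta)^2$ positions lie within distance two of a given one. A greedy choice gives $s\ge H/(\delta\Delta)^2$ positions at mutual distance at least three. The subtensor on their indices is diagonal, since an off-diagonal nonzero would be adjacent to two of them.

By (T4), the solution set of $T(Z_1,\dots,Z_\delta)=0$, with $Z_d$ complex and $I_d\times L_d$, has a component of codimension at most $H$. The equations are homogeneous, so this component contains the origin. Intersect it with the linear space where all rows outside the chosen indices vanish. By the affine dimension theorem [17, Proposition I.7.1], the intersection has codimension at most $H$ in that space.

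After rescaling rows, we conclude that the solution set for the $s\times\dots\times s$ unit diagonal tensor $E$ has codimension at most $H$. By (T4), it contains a point $(Z_1,\dots,Z_\delta)$ of deficiency at most $H$. Apply Lemma 1 to $E$ and this point. Reorder columns so that the relation in Lemma 1(iii) has $\Lambda(1,\dots,1)=1$.

For $1\le f\le s$ and $1\le d\le\delta$, define

$$\phi_{d,f}=\sum_{j_{d+1},\dots,j_\delta}\Lambda(1,\dots,1,j_{d+1},\dots,j_\delta)\prod_{d'>d}Z'_{d'}(f,j_{d'}).$$

The relation says that $\phi_{1,f}=0$, while $\phi_{\delta,f}=1$. So for each $f$ there is a $d\ge2$ with $\phi_{d-1,f}=0\ne\phi_{d,f}$. The equation $\phi_{d-1,f}=0$ is affine in $Z_d'(f,1)$, with coefficient $\phi_{d,f}$. It expresses this entry rationally through $\Lambda$ and the other columns.

Given those data, the first column of $Z_d'$ has deficiency at most $2\sigma+h(\Lambda)\le3\sigma$. Hence each $d$ occurs for at most $3\sigma$ indices $f$, and

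$$H\le(\delta\Delta)^2s\le3(\delta-1)\delta^2\Delta^2H/\mu<H,$$

a contradiction. ■

## IV. Discussion

Once the rank is large compared with the sparsity, the required sample size depends on how the supports are spread over the rows. A row shared by all columns can force $F^{3/2}$ samples. With spread-out supports, mode-wise compression attains the parameter count, as a generic unstructured matrix does [10]. In both cases the sparse loadings can be unique even though the compressed tensor has infinitely many decompositions with $F$ terms.

The improvement concerns large ranks. Theorem 1 needs $\min(L,M,N)\ge230\,n/\eta^2$, and we have not optimized the constant. The earlier conditions of [1], [3]–[5] remain preferable when a compressed mode is short, and that of [1] when Kruskal's condition is nearly tight. The boundary case $LMN=F(n-2)$ is left open.

Our results establish exact identifiability from noiseless data. They do not provide a stability bound or an efficient algorithm. Beyond (1), fitting an unconstrained PARAFAC model and then decompressing its columns no longer determines the loadings, so a decoder must enforce sparsity during the fit. Whether this can be done in polynomial time near the thresholds of Theorem 1 is an open question.
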